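# Optimal normal approximation for A/B/n testing under any bandit and time-varying signals

Claude

*Autonomous unpublished manuscript*

[Jin and Pekelis, 2018] protect a bandit-driven experiment from a common time trend by comparing the arms inside epochs of constant allocation and averaging the results. Their Theorem 1 is a central limit theorem with rate $K^{-1/2}$, where $K$ is the number of epochs. Its proof assumes known constant variances, four moments, and a stable bandit, meaning that the conditional second and third moments of the epoch differences are nearly nonrandom.

This paper removes the stability assumptions and improves the rate to $n^{-1/2}$, where $n$ is the number of visitors. The estimator remains a weighted average of within-epoch differences, with three changes. Long epochs are split. The weights are paid for from a budget that is charged with realized variance estimates. Finally, the weights taper off as the cube root of the remaining budget. The resulting statistic

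1. allows the bandit to use past data in any way, provided it explores near the end of the experiment,
2. allows the baseline and the variances to change at every visitor, and needs only three moments, and
3. uses neither the trend nor the allocation probabilities, only lower bounds on the variances and on the amount of exploration.

The main result is a Berry–Esseen bound of order $(n\epsilon)^{-1/2}$ that holds uniformly over bandits with exploration rate $\epsilon$. We show that this order is minimax optimal. For bounded outcomes we also prove a Cramér-type bound on the relative error of small p-values, of the same order as for independent data.

The theorems concern a reweighted estimator, and we show that they would be false with the original weights. They are fixed-horizon statements, and no claim is made about sequential monitoring.

## 1 Time Variation and Unstable Allocation

Visitor $i\le n$ has a control outcome $X_i$ and a treatment outcome $Y_i$, one of which is observed. The pairs $(X_i,Y_i)$ are independent, with
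$$EX_i=\theta_C+f(i),\qquad EY_i=\theta_T+f(i),$$
and the target is $\theta=\theta_T-\theta_C$. We make two assumptions.

**(A1)** Every outcome has variance at least $\sigma_0^2>0$ and third absolute central moment at most $M^3$. If $i$ and $j$ are in the same epoch, then $|f(i)-f(j)|\le M$.

**(A2)** Before each epoch, the bandit chooses the epoch's length and the law of its assignments, using past data and independent randomization. Given this past, the assignments in the epoch are exchangeable and independent of the outcomes of all current and later visitors.

Coin flips satisfy (A2), and so do fixed quotas in random order. In an A/B/n test one compares two arms by conditioning on the positions of the visitors sent elsewhere and skipping them.

The estimator of [Jin and Pekelis, 2018] is $T_n=\sum_{k\le K}(n_k/n)(\bar Y_k-\bar X_k)$, where epoch $k$ has size $n_k$ and arm means $\bar X_k,\bar Y_k$. Write $\Delta(Z)=\sup_x|P(Z\le x)-\Phi(x)|$. An unstable bandit can harm $T_n$ in two ways.

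> **Proposition 1.** There are experiments satisfying (A1) and (A2), with $f=0$, epochs of fixed length, and at least two visitors per arm in each epoch, such that:
>
> (a) in the first, $P(T_n>\theta)>0.53$ for all even $K$, so no positive normalizer makes $T_n-\theta$ asymptotically standard normal;
>
> (b) in the second, the outcomes are Bernoulli and every epoch difference has the same nonrandom conditional variance, yet
> $$\Delta\big((T_n-\theta)/\mathrm{Var}(T_n)^{1/2}\big)\ge c\,n^{-1/2}\log n$$
> for some $c>0$ and all large $K$.

Failures like (a) are well known, and predictable weights are the standard remedy. Batched OLS [Zhang et al., 2020] and its heteroskedastic version [Kemper and Rostam-Afschar, 2025] are asymptotically normal without stability, for a fixed number of large batches with the baseline constant in each. [Hadad et al., 2021] and [Bibaut et al., 2021] stabilize the variance using known allocation probabilities. Spending a unit budget of variance goes back to [Fisher, 1998]. Decreasing weights, and a budget recursion similar to ours but driven by the design, appear in [Ying et al., 2023]. These limit theorems come without rates. [Saco, 2026] states a limit theorem for an inverse-propensity statistic using self-normalization alone; part (a) excludes such a result for $T_n$.

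Rates are known for particular designs, such as two-stage experiments [Niu and Ren, 2025] and a regularized bandit [Halder et al., 2026]. For general martingales with bounded increments, the sharp rate is $n^{-1/2}\log n$ even when the conditional variances are constant [Bolthausen, 1982]. The logarithm also appears in the Cramér bounds of [Fan et al., 2013]. It has been removed by restricting the conditional third moments ([Bolthausen, 1982], [Renz, 1996], [Wu et al., 2020]), but a bandit can steer those moments. [Dedecker et al., 2025] improve martingale rates with random spherical weights, under conditions on the conditional variances.

Part (b) realizes Bolthausen's phenomenon in an A/B test. In that example the standardized $T_n$ equals the combined batched OLS statistic with known variance, so batched OLS does not reach $n^{-1/2}$ either. To our knowledge, no earlier statistic has been shown to reach it uniformly over bandits.

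## 2 Tapered Epoch Estimator

Fix an integer $r\ge2$ and numbers $\rho\in(0,1]$ and $J>0$. The visitors after $\lfloor(1-\rho)n\rfloor$ form the *closing stretch*. If this stretch starts inside an epoch, cut that epoch in two there.

**Strata.** Scan each epoch while counting the visitors in each arm. When a visitor makes both counts exceed $r$, discard that visitor, let the preceding visitors form a stratum, and reset the counts. Whatever remains at the end of the epoch is also a stratum.

From now on $k$ indexes strata in time order. Let $n_{k,C},n_{k,T}$ be the arm counts and $s_{k,C}^2,s_{k,T}^2$ the usual unbiased sample variances. Set
$$D_k=\bar Y_k-\bar X_k,\qquad h_k=\frac{n_{k,C}\,n_{k,T}}{n_{k,C}+n_{k,T}},\qquad \hat v_k=h_k^2\Big(\frac{s_{k,C}^2}{n_{k,C}}+\frac{s_{k,T}^2}{n_{k,T}}\Big).$$
All three are set to zero if an arm has fewer than two visitors. Here $\hat v_k$ is Neyman's variance estimate for $h_kD_k$. Let $H$ be the sum of $h_k$ over the closing stretch. The number $J$ is the analyst's intended lower bound for $H$.

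**Weights.** For each stratum the analyst proposes any weight $\omega_k\ge0$ computed from the past and from that stratum's arm counts. Put $\ell=4/(\sigma_0\sqrt J)$ and $R_0=1$, and define
$$w_k=\begin{cases}\min(\omega_k,\ \ell R_{k-1}^{1/3})&\text{before the closing stretch,}\\ \ell R_{k-1}^{1/3}&\text{in the closing stretch,}\end{cases}\qquad R_k=\frac{R_{k-1}}{1+w_k^2\hat v_k/R_{k-1}}.$$

For unsplit epochs, the proposals $\omega_k\propto n_k/h_k$ correspond to $T_n$, and $\omega_k\propto h_k^{-1/2}$ correspond to batched OLS. The estimator, its standard error and the test statistic are
$$\hat\theta=\frac{\sum_kw_kh_kD_k}{\sum_kw_kh_k},\qquad \hat s=\frac1{\sum_kw_kh_k},\qquad Z=\frac{\hat\theta-\theta}{\hat s}.$$
If the denominator vanishes, set $\hat\theta=0$, $\hat s=\infty$ and $Z=0$.

> **Theorem 1.** Under (A1) and (A2), for every $n$, every bandit and all proposals,
> $$\Delta(Z)\le C\Big(\frac M{\sigma_0}\Big)^3\sqrt{\frac rJ}+P(H<J),$$
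> where $C$ is an absolute constant.

Multiple testing uses small p-values, for which relative error matters. Write $\bar\Phi=1-\Phi$.

> **Theorem 2.** Suppose in addition that all outcomes lie in $[0,1]$, and let $\delta=8r/(\sigma_0\sqrt J)$. For $0\le x\le\delta^{-1/3}$ and either sign,
> $$|P(\pm Z>x)-\bar\Phi(x)|\le C\delta(1+x^3)\bar\Phi(x)+P(H<J).$$

The bandit enters these bounds only through $P(H<J)$, which exploration makes exponentially small.

> **Corollary 1.** Suppose that in each epoch of the closing stretch, visitors are assigned by independent coin flips with a probability in $[\epsilon,1-\epsilon]$ chosen by the bandit. Suppose every original epoch but the last has at least $6/\epsilon$ visitors, and take $J=\rho\epsilon n/128$. Then $P(H<J)$ can be dropped from both theorems. In particular,
> $$\Delta(Z)\le C\Big(\frac M{\sigma_0}\Big)^3\sqrt{\frac{r}{\rho\,\epsilon\, n}}.$$
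> If those epochs are only known to have at least four visitors, the same holds with $\epsilon^2$ in place of $\epsilon$, both in $J$ and in the bound.

With equal epochs and $r$ equal to their length, the scan splits nothing, and we recover the rate $K^{-1/2}$ without any stability assumption. With $r$ fixed, the rate is $n^{-1/2}$ whatever the number of epochs. For bounded outcomes, tail probabilities then have relative error $O((1+x^3)/\sqrt n)$ for $x$ up to order $n^{1/6}$.

Informally, the taper works as follows. In a Lindeberg argument, spending budget $dR$ with weight $w$ when $R$ remains costs an error of order $w\,dR/R$. Constant weights make this integral logarithmic, while $w\le\ell R^{1/3}$ makes it converge. The proof tracks a conditional normal probability, as in [Bolthausen, 1982], and bounds the accumulated error by an explicit supermartingale. It needs each $\hat v_k$ to be unbiased but not consistent, which is why the variances may vary freely.

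## 3 Performance Limits Under Bandit Allocation

No procedure whose standard error has the natural order can improve on the rate of Corollary 1, even under fixed allocation.

> **Proposition 2.** Let visitors be treated independently with probability $\epsilon\le1/2$, where $n\epsilon\ge1$. Let $P_0$ be the model in which all outcomes are $N(0,1)$. Let $(\tilde\theta,\tilde s)$ be any estimator and positive standard error with $P_0(\tilde s\le B/\sqrt{n\epsilon})\ge1/2$, where $B\ge1$. Then in some model satisfying (A1) with $f=0$, $\sigma_0=1$ and $M=3$,
> $$\Delta\big((\tilde\theta-\theta)/\tilde s\big)\ge\tfrac12(40B)^{-3}(n\epsilon)^{-1/2}.$$
> For fixed $r$ and $\rho$, the estimator of Corollary 1 with $\sigma_0=1$ meets the hypothesis with $B=C/\sqrt\rho$ once $n\epsilon$ is large.

The construction also costs little precision. Let $v_k$ be the variance of $h_kD_k$ given the past and the stratum's counts. Proposals scaled so that $\sum_k\omega_k^2v_k\to1$ would, on their own, report the standard error $1/\sum_k\omega_kh_k$.

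> **Proposition 3.** In the setting of Corollary 1, let $n\to\infty$ with $r,\rho,\epsilon,M,\sigma_0$ fixed.
>
> (a) If $\omega_k\le B/\sqrt n$ and $\sum_k\omega_k^2v_k\le1+o_P(1)$, then
> $$1/\hat s\ge\sum_k\omega_kh_k-\big(B\rho+B^{3/2}\sigma_0^{1/2}\rho^{3/4}+o_P(1)\big)\sqrt n.$$
>
> (b) Suppose all epochs use coin flips, with probability $p_i\in[\epsilon,1-\epsilon]$ for visitor $i$, and have a common length tending to infinity. Then
> $$\sum_kh_k\ge(1-2/r)\sum_ip_i(1-p_i)-o_P(n).$$

For proposals as in (a) whose standard error has order $n^{-1/2}$, the relative loss from the taper therefore vanishes as $\rho\to0$. By (b), splitting asymptotically loses at most a fraction $2/r$ of the information. Both losses can be made arbitrarily small while keeping the rate $n^{-1/2}$.

## References

[Bahadur and Savage, 1956] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *The Annals of Mathematical Statistics*, 27:1115–1122.

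[Bibaut et al., 2021] Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A., and van der Laan, M. (2021). Post-contextual-bandit inference. *Advances in Neural Information Processing Systems*, 34.

[Bolthausen, 1982] Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *The Annals of Probability*, 10(3):672–688.

[Dedecker et al., 2025] Dedecker, J., Merlevède, F., Peligrad, M., and Sharma, V. (2025). On Berry Esseen type estimates for randomized martingales in the non stationary setting. arXiv:2505.07370.

[Fan et al., 2013] Fan, X., Grama, I., and Liu, Q. (2013). Cramér large deviation expansions for martingales under Bernstein's condition. *Stochastic Processes and their Applications*, 123:3919–3942.

[Fisher, 1998] Fisher, L. D. (1998). Self-designing clinical trials. *Statistics in Medicine*, 17:1551–1562.

[Hadad et al., 2021] Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences*, 118(15).

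[Halder et al., 2026] Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S., and Khamaru, K. (2026). Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.

[Jin and Pekelis, 2018] Jin, J. and Pekelis, L. (2018). Acceleration of A/B/n testing under time-varying signals. Manuscript.

[Kemper and Rostam-Afschar, 2025] Kemper, J. and Rostam-Afschar, D. (2025). Inference for batched adaptive experiments. arXiv:2512.10156.

[Niu and Ren, 2025] Niu, Z. and Ren, Z. (2025). Assumption-lean weak limits and tests for two-stage adaptive experiments. arXiv:2505.10747.

[Renz, 1996] Renz, J. (1996). A note on exact convergence rates in some martingale central limit theorems. *The Annals of Probability*, 24(3):1616–1637.

[Saco, 2026] Saco, G. (2026). Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559.

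[Wu et al., 2020] Wu, S., Ma, X., Sang, H., and Fan, X. (2020). A Berry–Esseen bound of order $1/\sqrt n$ for martingales. arXiv:2002.00307.

[Ying et al., 2023] Ying, M., Khamaru, K., and Zhang, C.-H. (2023). Adaptive linear estimating equations. arXiv:2307.07320.

[Zhang et al., 2020] Zhang, K. W., Janson, L., and Murphy, S. A. (2020). Inference for batched bandits. *Advances in Neural Information Processing Systems*, 33.

## Appendix

Add empty strata so that there are exactly $n$. Let $\mathcal G_k$ be generated by everything that happens before stratum $k$, together with its position, its arm counts, and whether a discarded visitor closes it. Let $\mathcal G_{n+1}$ contain the whole experiment, and write $E_k=E(\cdot\mid\mathcal G_k)$. Put
$$\xi_k=h_k(D_k-\theta),\qquad S_k=\sum_{j\le k}w_j\xi_j,$$
so that $Z=S_n$. The quantities $h_k,w_k$ are $\mathcal G_k$-measurable, and $\xi_k,\hat v_k$ are $\mathcal G_{k+1}$-measurable. A stopping time means a random index $\tau\in\{0,\dots,n\}$ with $\{\tau\ge k\}\in\mathcal G_k$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

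### Proof of Theorem 1

**Lemma 1.** With $\beta=CM^3\sqrt r/\sigma_0^2$,
$$E_k\xi_k=0,\qquad E_k\xi_k^2=E_k\hat v_k=v_k\ge\sigma_0^2h_k,\qquad \max\big(E_k|\xi_k|^3,\ E_k\hat v_k^{3/2}\big)\le\beta v_k.\tag{1}$$

*Proof.* Given an initial segment of an exchangeable vector, the rest is exchangeable. The event that the next stratum has a given end, given counts and a given type of closure is invariant under permutations inside that stratum. Hence, given $\mathcal G_k$, its treated visitors form a simple random sample, independent of its outcome pairs.

Drop the index $k$ and assume $h>0$. Let $n_*=\min(n_C,n_T)$, so that $n_*/2\le h\le n_*\le r$. Let $\bar f$ and $s_f^2$ be the mean and sample variance of $f$ over the stratum. Let $\bar\sigma_z^2$ be the average, over the whole stratum, of the outcome variances for arm $z$. Then
$$\xi=\sum_{i\text{ treated}}(f(i)-\bar f)+h(\bar e_T-\bar e_C),$$
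where $\bar e_z$ is the mean of the centered outcomes observed in arm $z$.

The two terms are centered and uncorrelated. The formulas for simple random sampling give
$$E_k\xi^2=hs_f^2+h^2\Big(\frac{\bar\sigma_T^2}{n_T}+\frac{\bar\sigma_C^2}{n_C}\Big),\qquad E_ks_z^2=s_f^2+\bar\sigma_z^2.$$
Since $1/n_T+1/n_C=1/h$, the second-moment claims follow.

Up to sign, the first term of $\xi$ is a centered sum over the smaller arm. Hoeffding's inequality for sampling without replacement bounds its conditional $L^3$ norm by $CM\sqrt{n_*}$. The Marcinkiewicz–Zygmund inequality gives $\|\bar e_z\|_3\le CM/\sqrt{n_z}$. Thus $\|\xi\|_3\le CM\sqrt h$.

Also, $s_z^2$ is at most twice the mean squared deviation of the arm's outcomes from $\theta_z+\bar f$. So $\|s_z^2\|_{3/2}\le8M^2$ and $\|\hat v\|_{3/2}\le8M^2h$. Finally, $h^{3/2}\le\sqrt r\,v/\sigma_0^2$. □

The rest of the argument works for any $\beta$ satisfying (1). Put $\delta=\beta\ell$ and $\Lambda_k=\delta R_k^{-1/6}$. The sequence $\Lambda_k$ is nondecreasing, and the cap on the weights says that
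$$\beta w_k/\sqrt{R_{k-1}}\le\Lambda_{k-1}.\tag{2}$$

**Lemma 2.**

(a) $P(\Lambda_n\le1/4)\le e^{-1/(5\delta^2)}+P(H<J)$.

(b) For every stopping time $\tau$,
$$E(S_n-S_\tau)^2\le E\big[(2R_\tau+12\delta^2R_\tau^{2/3})\mathbb 1\{\tau<n\}\big].$$

*Proof.* Let $\tilde v_k=\min(\hat v_k,4\beta^2)$. Since $\tilde v_k\ge\hat v_k-\hat v_k^{3/2}/(2\beta)$, we have $E_k\tilde v_k\ge v_k/2$.

(a) Suppose $\Lambda_n\le1/4$. For a closing stratum, $z=\ell^2\tilde v_kR_{k-1}^{-1/3}\le4\Lambda_{k-1}^2\le1/4$. On this range $(1+z)^{-1/3}\le1-z/4$, so
$$R_k^{1/3}\le R_{k-1}^{1/3}(1+z)^{-1/3}\le R_{k-1}^{1/3}-\ell^2\tilde v_k/4.$$
Let $\zeta_k=\tilde v_k/(4\beta^2)\in[0,1]$ for closing strata and $\zeta_k=0$ otherwise. Summing the last display gives $\sum\zeta_k\le\delta^{-2}$. If also $H\ge J$, then $\sum E_k\zeta_k\ge\sigma_0^2J/(8\beta^2)=2\delta^{-2}$.

Because $e^{-z}\le1-0.6z$ on $[0,1]$, the variable $\exp\sum(0.6E_k\zeta_k-\zeta_k)$ has mean at most one. On the event under consideration it is at least $e^{1/(5\delta^2)}$. Markov's inequality proves (a).

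(b) By (2),
$$R_{k-1}-R_k=\frac{w_k^2\hat v_k}{1+w_k^2\hat v_k/R_{k-1}}\ge\frac{w_k^2\tilde v_k}{1+4\Lambda_{k-1}^2}.$$
Therefore
$$E\sum_{k>\tau}w_k^2v_k\le E\sum_{k>\tau}2(1+4\delta^2R_{k-1}^{-1/3})(R_{k-1}-R_k).$$
The last sum vanishes if $\tau=n$. Otherwise it is at most $\int_0^{R_\tau}2(1+4\delta^2s^{-1/3})\,ds$. □

Now fix $x$ and define
$$U_k=\frac{x-S_k}{\sqrt{R_k}},\qquad a_k=\frac{w_k\xi_k}{\sqrt{R_{k-1}}},\qquad b_k=\frac{w_k^2\hat v_k}{R_{k-1}},\qquad m_k=\max(|a_k|,\sqrt{b_k}).$$
By (1) and (2),
$$E_ka_k=0,\qquad E_ka_k^2=E_kb_k=:d_k,\qquad E_km_k^3\le2\Lambda_{k-1}d_k.\tag{3}$$

Write $(u,\Lambda,a,b,m)$ for $(U_{k-1},\Lambda_{k-1},a_k,b_k,m_k)$. The path
$$u(t)=(u-ta)\sqrt{1+t^2b},\qquad\Lambda(t)=\Lambda(1+t^2b)^{1/6},\qquad0\le t\le1,$$
ends at $(U_k,\Lambda_k)$. For a smooth function $F(u,\Lambda)$, the remainder of the second-order Taylor expansion along this path is
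$$\mathrm{Rem}\,F=F(u(1),\Lambda(1))-F+aF_u-\tfrac12a^2F_{uu}-b\big(\tfrac12uF_u+\tfrac16\Lambda F_\Lambda\big).$$
Writing $F_k=F(U_k,\Lambda_k)$, we get from (3)
$$E_kF_k-F_{k-1}=d_k\,\mathcal LF+E_k\mathrm{Rem}\,F,\qquad\mathcal L=\tfrac12\partial_u^2+\tfrac12u\partial_u+\tfrac16\Lambda\partial_\Lambda.\tag{4}$$
Note that $\mathcal L\Phi=0$.

**Lemma 3.** Let $g(u)=1/(4+u^2)$ and $V=\Lambda g(u)$. There is an absolute constant $C_1$ such that, for all $u,a\in\mathbb R$ and $b\ge0$,
$$\mathcal LV\le-V/16,\qquad|\mathrm{Rem}\,V|\le C_1m^3V,\qquad|\mathrm{Rem}\,\Phi|\le C_1m^3g(u).$$

*Proof.* With $z=u^2g(u)$, direct calculation gives
$$\mathcal LV/V=-\tfrac1{12}+\tfrac z4-z^2\le-\tfrac1{12}+\tfrac1{64}<-\tfrac1{16}.$$

Suppose $m\le1$. Then $1+|u(t)|$ is within absolute factors of $1+|u|$. For $j=1,2,3$ we have $|u^{(j)}(t)|\le Cm^j(1+|u|)$ and $|\Lambda^{(j)}(t)|\le Cm^j\Lambda$. The $j$th derivatives of $g$ and $\Phi$ at $y$ are at most $C(1+|y|)^{-2-j}$ in absolute value. By the chain rule, the third derivatives of $V$ and $\Phi$ along the path are bounded by $Cm^3V$ and $Cm^3g(u)$ respectively.

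Suppose $m>1$. The terms of the remainders with factors $a$, $a^2$ or $b$ are bounded by $Cm^2V$ and $Cm^2g(u)$ respectively. Moreover,
$$g(u(1))\le g(u-a)\le Cm^2g(u),\qquad\Lambda(1)\le2m\Lambda,$$
which settles $V$.

For $\Phi$, if $|u|\le m$ then $|\Phi(u(1))-\Phi(u)|\le1\le5m^2g(u)$. If $|u|>m$, then $u$ and $u(1)$ have the same sign, so the difference is at most $\bar\Phi(|u|)+\bar\Phi(|u(1)|)\le Cm^2g(u)$. □

We now prove the theorem. Let $c_0=\min(1/4,1/(64C_1))$. We may assume $\delta\le c_0$, since otherwise the bound is trivial. Let $\tau$ be the first $k$ with $\Lambda_k>c_0$, or $n$ if there is none. It does not depend on $x$.

For $k\le\tau$, Lemma 3 with (3) and (4) gives
$$E_kV_k-V_{k-1}\le-\tfrac1{32}d_kV_{k-1},\qquad|E_k\Phi(U_k)-\Phi(U_{k-1})|\le2C_1d_kV_{k-1}.$$
Thus the expected decrease of $V$ bounds the error at each step. Summing, and using $V_0\le\delta/4$,
$$EV_\tau\le\delta/4,\qquad|E\Phi(U_\tau)-\Phi(x)|\le16C_1\delta.$$

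On $\{\Lambda_\tau>c_0\}$,
$$|\mathbb 1\{S_\tau\le x\}-\Phi(U_\tau)|=\bar\Phi(|U_\tau|)\le Cg(U_\tau)\le CV_\tau/c_0.$$
Lemma 2(a) bounds the probability of the complementary event. Hence $\Delta(S_\tau)\le C\delta+P(H<J)$.

On $\{\tau<n\}$ we have $R_\tau<(\delta/c_0)^6$. By Lemma 2(b), $E(S_n-S_\tau)^2\le C\delta^6$. Chebyshev's inequality then gives
$$\Delta(S_n)\le\Delta(S_\tau)+\delta+P(|S_n-S_\tau|>\delta)\le C\delta+P(H<J).$$
By Lemma 1, $\delta=C(M/\sigma_0)^3\sqrt{r/J}$. □

### Proof of Theorem 2

For outcomes in $[0,1]$ we have $|\xi_k|\le2r$ and $\hat v_k\le r$. So (1) holds with $\beta=2r$, which makes $\beta\ell$ the $\delta$ of the statement, and $m_k\le\Lambda_{k-1}$ surely. We treat $Z$; for $-Z$, replace $\xi_k$ by $-\xi_k$.

The argument is the same as before, with a supermartingale that has Gaussian decay. Let $\phi=\Phi'$ and
$$q=\sqrt{6+u^2},\qquad\kappa=A\Lambda,\qquad W=\Lambda q^2\phi(u)e^{\kappa q^3},$$
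where $A\ge4$ will be an absolute constant.

**Lemma 4.** If $\kappa q\le1/216$ and $m\le\Lambda$, then
$$\mathcal LW\le-\big(\tfrac1{12}+\kappa q^3\big)W,\qquad|\mathrm{Rem}\,W|\le C_2m^3q^3W,\qquad|\mathrm{Rem}\,\Phi|\le C_2m^3q^2\phi(u),$$
where $C_2$ is absolute and does not depend on $A$.

*Proof.* Write $W=\phi Q$. Then $\mathcal LW=\phi\,(\frac12Q_{uu}-\frac12uQ_u-\frac12Q+\frac16\Lambda Q_\Lambda)$, so
$$\frac{\mathcal LW}W=-\frac13+\frac{1-u^2}{q^2}+\frac32\kappa q+\frac{15\kappa u^2}{2q}+\frac92\kappa^2q^2u^2-\frac32\kappa qu^2+\frac16\kappa q^3.$$
Since $u^2=q^2-6$, this is at most $-\frac16+18\kappa q+\kappa q^3(\frac92\kappa q-\frac43)$. The first claim follows.

Because $mq\le1$, the path satisfies $|u'(t)|\le Cm$ and $|\Lambda'(t)|\le Cm^2\Lambda$. For $j=2,3$ it satisfies $|u^{(j)}(t)|\le Cm^jq$ and $|\Lambda^{(j)}(t)|\le Cm^j\Lambda$.

Together with $\kappa q\le1$, these bounds show that the $j$th derivative of $\log W$ along the path is bounded by $C(mq)^j$ for $j=1,2,3$. So $W$ changes by at most an absolute factor along the path, and its third derivative is bounded by $Cm^3q^3W$.

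Similarly, $\phi(u(t))\le C\phi(u)$. The third derivative of $\Phi(u(t))$ is $\phi''u'^3+3\phi'u'u''+\phi u'''$, which is bounded by $Cm^3q^2\phi(u)$. □

Take $A=\max(4,2C_2)$ and write $q_k=\sqrt{6+U_k^2}$. If $\delta$ exceeds a fixed absolute constant, then $x$ is bounded and the theorem is trivial. We may therefore assume $\delta\le1$ and $A\Lambda_0q_0\le1/216$.

Let $\tau$ be the first $k$ with $A\Lambda_kq_k>1/216$, or $n$ if there is none. Let $\mathcal E$ be the event that there is one. For $k\le\tau$, Lemma 4 with (3) and (4) gives
$$E_kW_k-W_{k-1}\le-\tfrac1{12}d_kW_{k-1},\qquad|E_k\Phi(U_k)-\Phi(U_{k-1})|\le2C_2d_kW_{k-1}.$$
Hence
$$EW_\tau\le W_0,\qquad|E\Phi(U_\tau)-\Phi(x)|\le24C_2W_0.\tag{5}$$

It remains to bound the chance of crossing $x$ after time $\tau$. Work on $\mathcal E$, conditionally on $\mathcal G_{\tau+1}$. One step multiplies $\Lambda q$ by at most $(1+m)^3$, so $\eta:=\Lambda_\tau q_\tau\le1/100$. For $k>\tau$ and a fixed sign, put
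$$t=|U_\tau|/\sqrt{R_\tau},\qquad\alpha_k=\pm tw_k\xi_k,\qquad\gamma_k=t^2w_k^2\hat v_k.$$
Then $|\alpha_k|\le\eta$, $\gamma_k\le\eta^2$ and $E_k\alpha_k^2=E_k\gamma_k$.

The variable $y_k=\alpha_k-(\frac12+3\eta)\gamma_k$ satisfies $|y_k|\le2\eta$ and $E_ky_k^2\le(1+3\eta)E_k\gamma_k$. On this range $e^y\le1+y+\frac12(1+\eta)y^2$, so $E_ke^{y_k}\le1$.

Pathwise,
$$\sum_{k>\tau}w_k^2\hat v_k\le\sum_{k>\tau}(1+\delta^2R_{k-1}^{-1/3})(R_{k-1}-R_k)\le R_\tau\big(1+\tfrac32\Lambda_\tau^2\big),$$
so $\sum_{k>\tau}\gamma_k\le(1+\eta)U_\tau^2$. Markov's inequality for $\exp\sum_{k>\tau}y_k$, applied with each sign, gives
$$P\big(|S_n-S_\tau|\ge|x-S_\tau|\ \big|\ \mathcal G_{\tau+1}\big)\le2\exp\big(-\tfrac12U_\tau^2+4\eta U_\tau^2\big).$$

On $\mathcal E$ we have $W_\tau\ge\phi(U_\tau)e^{4\eta U_\tau^2}/(216A)$. So both the last probability and $\bar\Phi(|U_\tau|)$ are at most $CW_\tau$. It follows that
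$$|P(S_n\le x\mid\mathcal G_{\tau+1})-\Phi(U_\tau)|\le CW_\tau\quad\text{on }\mathcal E.$$
Off $\mathcal E$ we have $\Lambda_n\le1/4$. By (5) and Lemma 2(a),
$$|P(S_n>x)-\bar\Phi(x)|\le CW_0+e^{-1/(5\delta^2)}+P(H<J).$$
For $0\le x\le\delta^{-1/3}$, the first two terms are at most $C\delta(1+x^2)\phi(x)\le C\delta(1+x^3)\bar\Phi(x)$. □

### Proof of Corollary 1

Both bounds are trivial for $J<2$, so let $J\ge2$. Divide each epoch of the closing stretch into as many consecutive windows of length $L=\lceil6/\epsilon\rceil\le7/\epsilon$ as fit. Only the first and last of these epochs can be shorter than $L$. So there are at least $\rho n/(2L)-1\ge8J$ windows.

Call a window *good* if it has at least two visitors in each arm. By Chebyshev's inequality, each arm falls short with conditional probability at most $6/25$. So each window is good with probability at least $1/2$ given the past. By Hoeffding's inequality, at least $2J$ of the first $\lceil8J\rceil$ windows are good, except with probability $e^{-J}$.

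A good window either lies inside one stratum or contains a discarded visitor. A stratum containing $j$ good windows has $h_k\ge j$. A stratum closed by a discarded visitor has $h_k\ge r/2\ge1$. So there are at most $2H$ good windows, and $P(H<J)\le e^{-J}$.

Theorem 1 absorbs this term because $M\ge\sigma_0$. Theorem 2 absorbs it because $\delta\ge J^{-1/2}$ and $x\le J^{1/6}$.

For the last claim take $L=4$. There are at least $\rho n/16$ windows, each good with conditional probability $6p^2(1-p)^2\ge\epsilon^2$, where $p$ is the epoch's treatment probability. The multiplicative Chernoff bound again gives $P(H<J)\le e^{-J}$. □

### Proof of Proposition 1

In both examples $\theta=0$, and the assignments follow fixed quotas in random order.

(a) Take $N(0,1)$ outcomes and epochs of 20 visitors. Split the first $K/2$ epochs 10:10. If their differences have a positive sum, continue with 10:10. Otherwise switch to 2:18, which multiplies the standard deviation of a difference by $5/3$. With $N_1,N_2$ independent standard normals,
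$$\begin{aligned}P(T_n>0)&=P(N_1>0,\ N_1+N_2>0)+P(N_1<0,\ N_1+\tfrac53N_2>0)\\&=\frac38+\frac{\arctan(5/3)}{2\pi}>0.53.\end{aligned}$$

(b) Take Bernoulli$(1/4)$ outcomes and epochs of five visitors, split 2:3 or 3:2. The standardized epoch difference has the law of $\zeta$ or $-\zeta$, at the bandit's choice. Here $\zeta$ is bounded, with mean 0, variance 1, and third moment $\mu>0$. Let $\Sigma_k$ be the sum of the first $k$ standardized differences, so that the statistic is $\Sigma_K/\sqrt K$.

Put $t_k^2=K-k+\sqrt K$ and $G_k(y)=\Phi(y/t_k)$. Then $G_{k-1}(y)=EG_k(y+N_1)$. In epoch $k$, let the bandit choose the sign of $G_k'''(\Sigma_{k-1})$. Taylor expansion and $\sum_kt_k^{-4}\le CK^{-1/2}$ give
$$EG_K(\Sigma_K)-\tfrac12\ge\frac\mu6\sum_{k\le K}E|G_k'''(\Sigma_{k-1})|-CK^{-1/2}.$$

By Theorem 2 of [Bolthausen, 1982], a martingale with uniformly bounded increments and unit conditional variances satisfies $\Delta(\Sigma_k/\sqrt k)=O(k^{-1/2}\log k)$. Since $t_k\ge K^{1/4}$, for large $K$ and $k>K/2$ we get
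$$E|G_k'''(\Sigma_{k-1})|\ge c\,t_k^{-3}P(|\Sigma_{k-1}|\le t_k/2)\ge c'\,t_k^{-2}K^{-1/2}.$$
Summing gives $EG_K(\Sigma_K)-\frac12\ge c''K^{-1/2}\log K$. The left side is at most $\Delta(\Sigma_K/\sqrt K)$, because $G_K$ is a distribution function and $EG_K(\sqrt KN_1)=\frac12$. Finally, $n=5K$. □

### Proof of Proposition 2

We use rare contamination, as in [Bahadur and Savage, 1956]. Put $c=1/(40B)$ and $\nu=c^3(n\epsilon)^{-3/2}$. Under $P_1$, add $\nu^{-1/3}$ to each treatment outcome independently with probability $\nu$. Then (A1) holds with the stated constants, and the effect is $\theta_1=\nu^{2/3}$. The laws of the data under $P_0$ and $P_1$ are within $n\epsilon\nu$ in total variation.

Let $\Delta^*$ be the larger of the errors in the two models. We may assume $\Delta^*\le0.1$. Put $Z_0=\tilde\theta/\tilde s$ and $Z_1=(\tilde\theta-\theta_1)/\tilde s\le Z_0$. For every $x$,
$$P_0(Z_1\le x<Z_0)\le2\Delta^*+n\epsilon\nu.$$

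With $P_0$-probability at least $1/4$, both $|Z_0|\le2$ and $\tilde s\le B/\sqrt{n\epsilon}$ hold. In that case $[Z_1,Z_0)\cap[-3,2]$ has length at least $\theta_1\sqrt{n\epsilon}/B=40c^3(n\epsilon)^{-1/2}$, a number smaller than one. Integrating over $x\in[-3,2]$ gives
$$10c^3(n\epsilon)^{-1/2}\le10\Delta^*+5c^3(n\epsilon)^{-1/2},$$
which is the lower bound.

For the tapered estimator under $P_0$ we have $v_k=h_k$, so $\sum_kw_k^2v_k\le\ell/\hat s$. Stop $S_k$ just before this predictable sum exceeds $1/128$, and apply Chebyshev's inequality. This gives
$$P_0(\hat s>128\ell)\le\tfrac18+P_0(|Z|\le\tfrac14)\le0.325+2\Delta(Z).$$
By Corollary 1 this is below $1/2$ for large $n\epsilon$, and $\ell=C(\rho\epsilon n)^{-1/2}$. □

### Proof of Proposition 3

(a) By (1) and Jensen's inequality, $v_k\le\beta^2$. Hence $\sum_kE|\omega_k^2(\hat v_k-v_k)|^{3/2}=O(n^{-1/2})$. Burkholder's maximal inequality then gives
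$$\max_k\Big|\sum_{j\le k}\omega_j^2(\hat v_j-v_j)\Big|=o_P(1).$$

Suppose the cap first binds at a stratum $k^*$ before the closing stretch. Since $\ell\ge1/(\sigma_0\sqrt{\rho n})$ and $R_k\ge R_{k-1}-w_k^2\hat v_k$,
$$1-\sum_{j<k^*}\omega_j^2\hat v_j\le R_{k^*-1}\le(B\sigma_0)^3\rho^{3/2}.$$
Therefore $\sum_{k\ge k^*}\omega_k^2v_k\le(B\sigma_0)^3\rho^{3/2}+o_P(1)$. Using Cauchy–Schwarz with $v_k\ge\sigma_0^2h_k$ and $\sum_kh_k\le n$,
$$\sum_{k\ge k^*}\omega_kh_k\le\big(B^{3/2}\sigma_0^{1/2}\rho^{3/4}+o_P(1)\big)\sqrt n.$$
For large $n$, the closing strata contribute at most $B\rho\sqrt n$ to $\sum_k\omega_kh_k$. All other strata have $w_k=\omega_k$.

(b) In an epoch with treatment probability $p$, the scan is a renewal process. A cycle consists of a stratum and its discarded visitor, and has length $N\ge2r+2$. Let $I_i$ be the treatment indicators. The value of $h$ computed with the discarded visitor included is
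$$h^+=\sum_{i\le N}(I_i-p)^2-\frac1N\Big(\sum_{i\le N}(I_i-p)\Big)^2,$$
and $h\ge\frac r{r+1}h^+$. Wald's identities give
$$Eh\ge\frac r{r+1}\Big(1-\frac1{2r+2}\Big)p(1-p)\,EN\ge(1-2/r)\,p(1-p)\,EN.$$
Here $h\le r$, and $EN^2$ is bounded uniformly over $p\in[\epsilon,1-\epsilon]$. So the renewal-reward law of large numbers holds in $L^1$ in each epoch, uniformly in $p$. Summing over the epochs proves (b). □
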